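# A Fourth-Power Law for Inexact Orthogonalization, with Conditional Lower Bounds for Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Deng and Lu (2025) reduce the cost of Muon by orthogonalizing a low-rank sketch of the gradient. We ask how far this cost can be reduced. With classical matrix multiplication, their method needs $\Omega(\gamma n^3)$ operations to guarantee a fraction $\gamma$ of the steepest spectral descent on $n\times n$ matrices. We introduce *block-circulant orthogonalization*, which guarantees this fraction in expectation with $\widetilde{\mathcal O}(\gamma^4n^3)$ operations for $n^{-1/4}\le\gamma\le1/6$. At fixed accuracy, it finds a nuclear norm stationary point of a spectrally smooth function in $\widetilde{\mathcal O}(n^{5/2})$ operations, where each gradient call is charged $n^2$. The low-rank method needs $\Omega(n^3)$ under every rank schedule.

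We match both bounds by explicit reductions. A polynomial improvement would approximate the product of two random sign matrices in truly subcubic time, which is known to be possible only through fast matrix multiplication. The reduction for $n^{5/2}$ covers all methods that query only gradients and that are deterministic, fail with probability exponentially small in the number of queries, or tolerate small gradient errors. For other randomized gradient-only methods it gives $n^{7/3}$.

## 1 Introduction

Optimizers that treat the weights of a neural network as matrices address the problem

$$\min_{X\in\mathbb R^{m\times n}} f(X). \tag{1}$$

Muon (Jordan et al., 2024) updates $X^{k+1}=X^k-\eta_k\,\mathrm{msgn}(M^k)$, where $M^k$ estimates the gradient. The matrix sign $\mathrm{msgn}(M)$ maximizes $\langle M,\cdot\rangle$ over the spectral norm ball, and the maximum is the nuclear norm $\|M\|_*$. For $m=n$, each Newton–Schulz iteration used to compute it takes order $n^3$ operations.

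Several methods lower this cost by orthogonalizing something smaller. He, Deng and Lu (2025) use $Q\,\mathrm{msgn}(Q^TM)$, where $Q$ spans a Gaussian sketch with $r$ columns. Dion (Ahn et al., 2025) uses a power iteration, Dion3 (Amsel et al., 2026) selects rows, and MuonBP (Khaled et al., 2025) orthogonalizes blocks separately. We measure such a substitute $M_O$ by the quality $\gamma$ in

$$\|M_O\|\le1,\qquad \mathbb E\langle M,M_O\rangle\ge\gamma\|M\|_*\qquad\text{for all }M. \tag{2}$$

This is the property that descent arguments use (see, e.g., Choudhury et al., 2026).

A rank-$r$ output has $\gamma\le r/n$, as $M=I$ shows, and forming the sketch takes order $n^2r$ operations. Low-rank orthogonalization therefore pays at least order $\gamma n^3$. Orthogonalizing $p$ blocks of rows and dividing by $\sqrt p$ gives $\gamma=p^{-1/2}$ at cost $\widetilde{\mathcal O}(\gamma^2n^3)$. We know of no better earlier guarantee with classical multiplication. Since the iteration bound grows as $\gamma^{-2}$, neither approach lowers the total cost below $n^3$.

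Recent lower bounds for Muon count oracle calls and leave arithmetic free (Hübler et al., 2026; Zhang and Lin, 2026). The closest work on computational cost concerns the *value* $\|M\|_*$. Li and Woodruff (2017) approximate it within a factor $D$ from a two-sided sketch of size $\widetilde{\mathcal O}(n^2/D^4)$. Musco et al. (2018) approximate it in subcubic time and prove conditional hardness at high accuracy. Neither constructs a direction satisfying (2).

We make three contributions.

- **A cheaper orthogonalization.** On every $n\times n$ input, our method obtains in expectation at least one sixth of the descent of the best rank-$r$ direction. It takes $\mathcal O(n^2+nr^2\log 2r)$ operations, and its quality is at least $\frac16\sqrt{r/n}$. No method reading equally many linear measurements has better quality, up to a constant.
- **A cheaper optimizer.** At fixed accuracy and for $K\le\sqrt n$, matrix-signed gradient descent (MSGD) with this subroutine uses $\mathcal O(K)$ gradient calls and $\widetilde{\mathcal O}(n^3/K)$ operations.
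- **Matching conditional lower bounds.** We reduce approximate multiplication of random matrices to (2), and we reduce (2) to gradient-only optimization. The reductions match the law $\gamma^4n^3$. For the three classes of methods named in the abstract, they also match the whole curve $n^3/K$.

Section 2 fixes the notation and the model of computation. Section 3 states the results, and Section 4 proves them. The results are asymptotic, and we report no experiments.

## 2 Notation and Assumptions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $\varrho:=\min\{m,n\}$. The dimensions are powers of two, which zero padding ensures. The notation $\widetilde{\mathcal O}$ hides logarithmic factors. For $1\le r\le\varrho$, define

$$\mathcal B_r:=\{Q:\|Q\|\le1,\ \|Q\|_F^2\le r\},\qquad \|M\|_{(r)}:=\max_{Q\in\mathcal B_r}\langle M,Q\rangle .$$

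The set $\mathcal B_r$ contains every matrix of rank at most $r$ in the spectral norm ball. Taking $Q$ proportional to $\mathrm{msgn}(M)$ gives

$$\|M\|_{(r)}\ge\sqrt{r/t}\,\|M\|_*\qquad\text{whenever } t\ge\max\{r,\mathrm{rank}(M)\}. \tag{3}$$

We use the smoothness assumption of He et al. (2025), with starting point $0$.

**Assumption 1.** (a) $f(0)-\inf f\le\Delta$. (b) $\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y$.

A point $X$ is an $\epsilon$-nuclear norm stationary point ($\epsilon$-NSP) if $\|\nabla f(X)\|_*\le\epsilon$. A gradient oracle $G$ is *$\delta$-accurate* if $\|G(X)-\nabla f(X)\|_*\le\delta$ for all $X$.

Exact arithmetic operations, square roots, comparisons and random draws have unit cost. A call to a gradient oracle or an orthogonalizer is charged at least $mn$ operations.

**Definition 1.** A *$(\gamma,\nu)$-orthogonalizer* is a randomized algorithm on $n\times n$ matrices whose output satisfies (2) and $\|M_O\|_F^2\le\nu n$.

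The last condition is automatic for $\nu=1$. The input $M=I$ shows that $\nu\ge\gamma^2$.

**Definition 2.** A *$(K,W)$-method* is a randomized algorithm that knows $(L_*,\Delta,\epsilon)$ and accesses $f$ only through a gradient oracle. It stops after at most $K$ queries and $W\ge Kmn$ operations. It *fails* if none of its query points is an $\epsilon$-NSP.

**Definition 3.** Let $A,B\in\mathbb R^{n\times n}$ have independent entries, uniform on $\{\pm n^{-1/2}\}$, so that $\mathbb E\|AB\|_F^2=n$. An algorithm *multiplies with saving $\kappa>0$* if it uses $\mathcal O(n^{3-\kappa})$ operations and returns $C$ with $\mathbb E\|C-AB\|_F^2=\mathcal O(n^{-\kappa})\,\mathbb E\|AB\|_F^2$.

Standard sampling and sketching methods give no saving. To our knowledge, every algorithm with a positive saving relies on a fast bilinear construction such as Strassen's or the group-theoretic ones; see Uffenheimer and Weinstein (2025).

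Our arithmetic lower bounds are conditional in the same sense as those based on Boolean matrix multiplication (Vassilevska Williams and Williams, 2018). What we prove is an explicit reduction that multiplies matrices only in the schoolbook way. Any algorithm beating the bound would thus itself supply a subcubic multiplication scheme.

## 3 The Arithmetic Cost of Orthogonalization and Matrix Optimization

Sections 3.1 and 3.2 give the upper bounds. Sections 3.3 and 3.4 give the corresponding reductions.

### 3.1 Block-Circulant Orthogonalization

Our method randomly signs and permutes the rows and columns of $M$, and then projects onto the block-circulant matrices. The projection has few parameters but can have full rank. A Walsh–Hadamard transform makes it block diagonal, so its matrix sign is cheap to approximate.

Let $p\le\varrho$ be a power of two and set $r=\varrho/p$. Block indices range over the group $\mathbb Z_2^{\log_2p}$, and $H_{ij}:=(-1)^{i\cdot j}$.

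**Algorithm 1 (Block-circulant orthogonalization).** *Input:* $M\in\mathbb R^{m\times n}$ and $p$.

1. Draw independent uniform signed permutation matrices $\Pi_1,\Pi_2$. Split $\Pi_1M\Pi_2^T$ into a $p\times p$ array of equal blocks $\widetilde M_{i,i'}$.
2. Compute $C_l=\frac1p\sum_i\widetilde M_{i,i+l}$ and $M_j=\sum_lH_{jl}C_l$.
3. Starting from $M_j/\|M_j\|_F$, apply $O\leftarrow(3O-OO^TO)/2$ for $\lceil\log_{1.2}(4r)\rceil$ steps to obtain $O_j$. Set $O_j=0$ if $M_j=0$.
4. Compute $D_l=\frac1p\sum_jH_{jl}O_j$. Return $M_O=\Pi_1^T[D_{i+i'}]_{i,i'}\Pi_2$.

The next two theorems are proved in Section 4.1.

**Theorem 1.** *Algorithm 1 uses $\mathcal O(mn+\max\{m,n\}\,r^2\log2r)$ operations. For every $M$, its output satisfies $\|M_O\|\le1$, $\langle M,M_O\rangle\ge0$, and*

$$\mathbb E\langle M,M_O\rangle\ge\tfrac16\|M\|_{(r)},\qquad \mathbb P\big(\langle M,M_O\rangle\ge\tfrac1{12}\|M\|_{(r)}\big)\ge\tfrac1{36}.$$

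*In particular, (2) holds with $\gamma=1/(6\sqrt p)$.*

**Remark 1.** Let $m=n$.

(i) For $n^{-1/4}\le\gamma\le1/6$, take the largest admissible $p\le1/(36\gamma^2)$. The cost is $\mathcal O(\gamma^4n^3\log n)$.

(ii) The method also benefits from the low-rank structure that motivates He et al. Suppose the top $r$ singular values carry a constant fraction of $\|M\|_*$. Then Algorithm 1 obtains a constant fraction of the steepest descent. Its cost is $\widetilde{\mathcal O}(n^2)$ for all $r\le\sqrt n$, whereas the Gaussian sketch costs order $n^2r$.

Algorithm 1 depends on $M$ only through the $r\max\{m,n\}$ entries of the $C_l$. The following unconditional bound shows that it uses these measurements optimally.

**Theorem 2.** *Let $t\le\varrho$. Suppose a randomized algorithm accesses $M$ through at most $s$ adaptively chosen linear measurements and satisfies (2) on all matrices of rank at most $t$. Then*

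$$\gamma\le\sqrt{\frac{3s}{t\max\{m,n\}}}.$$

For $s=r\max\{m,n\}$ the bound is $\sqrt{3r/t}$. By (3), Algorithm 1 attains $\frac16\sqrt{r/t}$ for all $t\ge r$ simultaneously.

### 3.2 Block-Circulant Matrix-Signed Gradient Descent

We now use Algorithm 1 as the subroutine of MSGD, allowing inexact gradients.

**Algorithm 2 (Block-circulant MSGD).** *Input:* $p$, $L_*$ and a gradient oracle $G$. Set $X^0=0$. For $k=0,\dots,K-1$:

1. Apply Algorithm 1 to $G(X^k)$ to obtain $M_O^k$.
2. Set $\eta_k=\langle G(X^k),M_O^k\rangle/L_*$ and $X^{k+1}=X^k-\eta_kM_O^k$.

Its guarantee is proved in Section 4.2.

**Theorem 3.** *Suppose that Assumption 1 holds and $G$ is $\delta$-accurate. With probability at least $1-e^{-K/288}$,*

$$\min_{0\le k<K}\|\nabla f(X^k)\|_*\le205\sqrt{p\,(L_*\Delta/K+\delta^2)}.$$

*The right-hand side is at most $\epsilon$ if $K\ge205^2p\,(L_*\Delta/\epsilon^2+1)$ and $\delta\le\epsilon/\sqrt K$.*

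**Remark 2.** Let $m=n$ and fix $L_*\Delta/\epsilon^2$.

(i) For $p\le\sqrt n$, Algorithm 2 has $K=\mathcal O(p)$ and $W=\mathcal O(n^3\log n/p)$. Hence $KW=\widetilde{\mathcal O}(n^3)$, and $p\approx\sqrt n$ gives $W=\widetilde{\mathcal O}(n^{5/2})$.

(ii) No choice of ranks or step sizes lets the low-rank methods of He et al. match this. The function $f(X)=\|X-I\|_F^2/(2n)$ has $L_*=1$, $\Delta=1/2$ and $\|\nabla f(X)\|_*\ge1-\mathrm{rank}(X)/n$. To reach $\epsilon\le1/2$, the ranks of the updates must sum to at least $n/2$. With classical multiplication, the sketches then cost $\Omega(n^3)$.

(iii) If the blocks are multiplied with exponent $\omega$, the choice $r\approx n^{1/(\omega-1)}$ gives $W\le n^{3-1/(\omega-1)+o(1)}$. This exponent is smaller than $\omega$ whenever $\omega>2$. We do not claim that it is optimal.

### 3.3 A Lower Bound for Inexact Orthogonalization

From here on $m=n$. An orthogonalizer acts as a weak separation oracle for the nuclear norm ball, so it can complete a low-rank matrix from a sample of its entries. We use this to skip most of the work in a matrix product.

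Let $J\ge2$ and $P$ be powers of two with $J^2\le P\le n/\log_2n$, and set $b=n/P$. Split $A$ and $B$ into $b\times b$ tiles $A_{i\ell}$ and $B_{\ell j}$. Lemma 3 below constructs $\Gamma\in\{0,1\}^{P\times P}$ with $P^2/J$ ones and

$$\|J\Gamma-\mathbf 1\mathbf 1^T\|\le\sqrt{JP}. \tag{4}$$

**Algorithm 3 (Multiplication from a $(\gamma,\nu)$-orthogonalizer).** Set $N=\lceil\nu PJ\rceil$. For $\ell=1,\dots,P$:

1. Let $\tau_\ell$ be the sign of the first entry of $A_{1\ell}$. Form the matrix $Y$ with tiles $Y_{ij}=J\Gamma_{ij}\tau_\ell A_{i\ell}B_{\ell j}$, and set $X^0=Y$.
2. For $t=0,\dots,N-1$, call the orthogonalizer on $X^t$ to obtain $O^t$. Let $X^{t+1}$ be the Frobenius projection of $Y$ onto
$$\mathcal H_t=\{X:\ \langle O^t,X\rangle\le b,\ \ \langle Y-X^t,X-X^t\rangle\le0\}.$$
3. Draw $X_\ell$ uniformly from $X^0,\dots,X^{N-1}$.

Return $C=\sum_\ell\tau_\ell X_\ell$.

Step 2 is Haugazeau's projection method (see Bauschke and Combettes, 2001). Recovering a low-rank matrix from a rescaled sample follows Achlioptas and McSherry (2007), and sampling along an expander follows Heiman et al. (2014). The next theorem is proved in Section 4.3.

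**Theorem 4.** *Let $A,B$ be as in Definition 3. Algorithm 3 computes a fraction $1/J$ of the $P^3$ tile products. It makes $PN$ calls to the orthogonalizer and uses $\mathcal O(n^2)$ further operations per call. For an absolute constant $c$,*

$$\mathbb E\|C-AB\|_F^2\le\frac c\gamma\sqrt{\frac JP}\;\mathbb E\|AB\|_F^2. \tag{5}$$

*Consequently, if the orthogonalizer uses $T$ operations and $\nu\gamma^{-4}T=\mathcal O(n^{3-\kappa})$ for some $\kappa>0$, then Algorithm 3, with suitable $J,P$ and schoolbook tile products, multiplies with saving $\kappa/8$.*

**Remark 3.** With $\nu=1$, the theorem applies to every algorithm satisfying (2). Thus the cost $\gamma^4n^3$ in Remark 1(i) is conditionally optimal over the whole range $n^{-1/4}\le\gamma\le1/6$, up to a factor $n^{o(1)}$. The exponent four has two sources. The product splits into about $\gamma^{-2}$ low-rank terms, and each takes about $\gamma^{-2}$ calls to complete.

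### 3.4 A Lower Bound for Gradient Methods

An optimizer need not call an orthogonalizer. We show that an orthogonalizer can nevertheless be extracted from its query points. The proof is in Section 4.4.

**Theorem 5.** *Let $L_*\Delta\ge105\epsilon^2$. Consider a $(K,W)$-method for which one of the following holds on all $f$ satisfying Assumption 1.*

*(a) With exact gradients, it fails with probability at most $e^{-\Lambda}$, where $1\le\Lambda\le K$.*

*(b) With every $(\epsilon/\sqrt K)$-accurate oracle, it fails with probability at most $1/2$. In this case set $\Lambda=K$.*

*Let $\gamma_0=\sqrt\Lambda/(2048K\log_2n)$. Then $\mathcal O(\log n)$ runs of the method yield a $(\gamma_0/64,\gamma_0^2)$-orthogonalizer. Except on an event of probability $\mathcal O(Kn^{-8})$, its output is computed in $\mathcal O(W\log^2n)$ operations.*

*Consequently, if $K^2W/\Lambda=\mathcal O(n^{3-\kappa})$ for some $\kappa>0$, then Algorithm 3, using this subroutine and clipping its output entries to $[-1,1]$, multiplies with saving $\kappa/9$.*

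**Remark 4.**

(i) We may take $\Lambda=\Omega(K)$ for deterministic methods, for methods with failure probability $e^{-\Omega(K)}\le 1/e$, and under (b). The conditional bound is then $KW\ge n^{3-o(1)}$. Since $W\ge Kn^2$, it implies $W\ge n^{5/2-o(1)}$. Algorithm 2 satisfies both (a), with $\Lambda=K/288$, and (b). It attains these bounds at fixed $L_*\Delta/\epsilon^2$.

(ii) For a method that needs exact gradients and succeeds only with probability $2/3$, we take $\Lambda=1$. This gives $K^2W\ge n^{3-o(1)}$ and $W\ge n^{7/3-o(1)}$, conditionally. We do not close the gap between $7/3$ and $5/2$ for such methods.

(iii) The theorem does not cover methods that query function values. It also does not address the joint dependence on $n$ and $\epsilon$.

## 4 Proof of the Main Results

### 4.1 Proof of the Main Results in Section 3.1

Let $H_{j:}$ denote row $j$ of $H$, and define

$$U_j=p^{-1/2}(H_{j:}\otimes I_{m/p})\Pi_1,\qquad V_j=p^{-1/2}(H_{j:}\otimes I_{n/p})\Pi_2.$$

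Stacking the $U_j$ gives an orthogonal matrix, and so does stacking the $V_j$. Since $H_{ji}H_{ji'}=H_{j,i+i'}$, we have

$$M_j=U_jMV_j^T,\qquad M_O=\sum_jU_j^TO_jV_j. \tag{6}$$

Set $S_1=\sqrt p\,U_0$ and $S_2=\sqrt p\,V_0$. Fixed signs can be absorbed into $\Pi_1$ and $\Pi_2$, so each $pM_j$ has the law of $S_1MS_2^T$. The $S_i$ are independent, balanced versions of CountSketch. They satisfy its usual moment bound (cf. Clarkson and Woodruff, 2013).

**Lemma 1.** *For $S\in\{S_1,S_2\}$ and fixed matrices $Y_1,Y_2$, we have $\mathbb E[S^TS]=I$ and*

$$\mathbb E\|Y_1^TS^TSY_2\|_F^2\le\|Y_1^TY_2\|_F^2+\tfrac2r\|Y_1\|_F^2\|Y_2\|_F^2.$$

*Proof.* Column $x$ of $S$ is $\xi_xe_{h(x)}$, where the $\xi_x$ are independent signs that are independent of $h$. For $S_1$ and $x\ne y$, we have $\mathbb P(h(x)=h(y))=(p-1)/(m-1)\le1/r$, and likewise for $S_2$. For vectors $u,v$,

$$u^T(S^TS-I)v=\sum_{x<y}\xi_x\xi_y\mathbf 1_{h(x)=h(y)}(u_xv_y+u_yv_x).$$

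The terms are centered and uncorrelated, so the variance is at most $\frac2r\|u\|^2\|v\|^2$. Sum over the columns $u$ of $Y_1$ and $v$ of $Y_2$. ∎

The next proof adapts the truncation argument that Haagerup and Musat (2007) used for noncommutative Khintchine inequalities.

**Lemma 2.** $\mathbb E\|S_1MS_2^T\|_*\ge\frac13\|M\|_{(r)}$.

*Proof.* By symmetry assume $m\le n$, so that $S_1$ has $r$ rows. Choose $Q\in\mathcal B_r$ with $\langle M,Q\rangle=\|M\|_{(r)}$, and let $Y=S_1QS_2^T$. Then $\mathbb E[S_1^TYS_2]=Q$.

Apply Lemma 1 to $S_2$, use $\|S_1Q\|_F^4\le r\|S_1QQ^TS_1^T\|_F^2$, and then apply Lemma 1 to $S_1$. This gives

$$\mathbb E\|YY^T\|_F^2\le3\,\mathbb E\|S_1QQ^TS_1^T\|_F^2=3\,\mathbb E\|Q^TS_1^TS_1Q\|_F^2\le9r. \tag{7}$$

For unit vectors $u,v$, the same lemma gives

$$\mathbb E\|Y^TS_1u\|^2=\mathbb E\|Q^TS_1^TS_1u\|^2\le3,\qquad \mathbb E\|YS_2v\|^2\le3. \tag{8}$$

Write $Y=\bar Y+R$, where $\bar Y$ is obtained by clipping the singular values of $Y$ at $3/2$. Since $(\sigma-3/2)_+\le\sigma^2/6$, we have

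$$\|R\|_F\le\tfrac16\|YY^T\|_F,\qquad |x^TRy|\le\tfrac16\|Y^Tx\|\,\|Yy\|\quad\text{for all }x,y.$$

Let $Q'=\mathbb E[S_1^TRS_2]$. By (8) and Cauchy–Schwarz, $\|Q'\|\le1/2$. By (7) and $\mathbb E\|S_1Q'S_2^T\|_F^2=\|Q'\|_F^2$,

$$\|Q'\|_F^2=\mathbb E\langle R,S_1Q'S_2^T\rangle\le\tfrac12\sqrt r\,\|Q'\|_F.$$

Hence $Q'\in\frac12\mathcal B_r$, and

$$\|M\|_{(r)}=\mathbb E\langle S_1MS_2^T,\bar Y\rangle+\langle M,Q'\rangle\le\tfrac32\,\mathbb E\|S_1MS_2^T\|_*+\tfrac12\|M\|_{(r)}.$$

Rearranging proves the lemma. ∎

**Proof of Theorem 1.** Permuting, summing and copying blocks costs $\mathcal O(mn)$. The two fast Walsh–Hadamard transforms cost $\mathcal O((mn/p^2)\,p\log p)=\mathcal O(mn)$. One Newton–Schulz step on all blocks costs $\mathcal O(\max\{m,n\}r^2)$. This proves the operation count.

The map $x\mapsto x(3-x^2)/2$ sends $x\in[0,1]$ into $[x,1]$, and its value is at least $1.2x$ for $x\le3/4$. Thus $\|O_j\|\le1$, and every singular value of $M_j$ that is at least $\|M_j\|_F/(4r)$ is mapped to at least $3/4$. The other singular values sum to at most $\|M_j\|_*/4$. Hence $\langle M_j,O_j\rangle\ge\frac12\|M_j\|_*$. By (6),

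$$\|M_O\|\le1,\qquad \langle M,M_O\rangle\ge\zeta(M)/2,\qquad\text{where }\zeta(M):=\sum_j\|U_jMV_j^T\|_*.$$

Lemma 2 gives $\mathbb E\zeta(M)\ge\frac13\|M\|_{(r)}$, which proves the expectation bound.

By duality, there is a decomposition $M=M'+M''$ with $\|M\|_{(r)}=\|M'\|_*+\sqrt r\|M''\|_F$. Passing to the block diagonal does not increase the nuclear norm, so $\zeta(M')\le\|M'\|_*$. Moreover,

$$\mathbb E\zeta(M'')^2\le pr\sum_j\mathbb E\|U_jM''V_j^T\|_F^2=r\|M''\|_F^2.$$

Minkowski's inequality gives $\mathbb E\zeta(M)^2\le\|M\|_{(r)}^2$. The Paley–Zygmund inequality then yields $\mathbb P(\zeta(M)\ge\frac16\|M\|_{(r)})\ge\frac14\cdot\frac19$. The last claim follows from (3) with $t=\varrho$. ∎

**Proof of Theorem 2.** Assume $m\ge n$, and let $M=[G,0]$ with $G$ an $m\times t$ standard Gaussian matrix. Condition on the algorithm's random choices. By Gram–Schmidt, we may take its measurements of $G$ to be orthonormal.

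By rotation invariance and induction, the answers are independent standard Gaussians. The conditional mean $\widehat G$ of $G$ given the answers is its projection onto the span of the measurements. Thus $\mathbb E\|\widehat G\|_F^2\le s$, and

$$\gamma\,\mathbb E\|G\|_*\le\mathbb E\langle M,M_O\rangle\le\mathbb E\|\widehat G\|_*\le\sqrt{ts}.$$

We have $\mathbb E\|G\|_F^2=mt$ and $\mathbb E\|G^TG\|_F^2=mt(m+t+1)\le3m^2t$. Hölder's inequality gives $\mathbb E\|G\|_*\ge(mt)^{3/2}/(3m^2t)^{1/2}=t\sqrt{m/3}$, and the claim follows. ∎

### 4.2 Proof of the Main Results in Section 3.2

**Proof of Theorem 3.** Let $a_k=\langle G(X^k),M_O^k\rangle\ge0$. Assumption 1(b) and $\|M_O^k\|\le1$ give

$$f(X^{k+1})-f(X^k)\le-\eta_k(a_k-\delta)+\frac{L_*\eta_k^2}2\le-\frac{a_k^2}{4L_*}+\frac{\delta^2}{L_*}.$$

Hence $\sum_{k<K}a_k^2\le4(L_*\Delta+K\delta^2)$.

By Theorem 1 and (3), the event $a_k\ge\|G(X^k)\|_*/(12\sqrt p)$ has probability at least $1/36$ given the past. The number of such iterations therefore dominates a binomial variable with parameters $K$ and $1/36$. By Chernoff's bound, it is at least $K/72$ with probability at least $1-e^{-K/288}$. In that case

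$$\min_k\|G(X^k)\|_*^2\le4\cdot72\cdot144\,p\,(L_*\Delta/K+\delta^2)\le204^2p\,(L_*\Delta/K+\delta^2).$$

Taking square roots and adding $\delta$ completes the proof. ∎

### 4.3 Proof of the Main Results in Section 3.3

We first construct the sampling pattern by a standard character argument.

**Lemma 3.** *There is an explicit $\Gamma\in\{0,1\}^{P\times P}$ with $P/J$ ones in each row that satisfies (4).*

*Proof.* Let $d=P/J\ge J$, and let $\lambda$ be a surjective additive map from the field $\mathbb F_d$ to $\mathcal G=\mathbb Z_2^{\log_2J}$. Index rows and columns by $\mathbb F_d\times\mathcal G$, and set $\Gamma_{(x,u),(y,v)}=1$ exactly when $\lambda(xy)=u+v$. Each row has $d$ ones. Expanding in the characters $\chi$ of $\mathcal G$ gives

$$J\Gamma-\mathbf 1\mathbf 1^T=\sum_{\chi\ne1}[\chi(\lambda(xy))]_{x,y}\otimes\chi\chi^T.$$

Each first factor has orthogonal rows of length $\sqrt d$. The vectors $\chi$ are orthogonal and have length $\sqrt J$. The sum therefore has norm $J\sqrt d=\sqrt{JP}$. ∎

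The next lemma analyzes steps 2 and 3 of Algorithm 3.

**Lemma 4.** *Fix $Y$, and let $Z$ satisfy $\|Z\|_*\le b$. With $e=\|Y-Z\|$,*

$$\mathbb E\|X_\ell-Z\|_F^2\le\gamma^{-1}\big(2be+n\sqrt{\nu/N}\,e^2\big).$$

*Proof.* We first show that $Z\in\mathcal H_t$ for all $t$. The first constraint holds because $\|O^t\|\le1$. The second is trivial for $t=0$. For $t\ge1$, it is the optimality condition for the projection $X^t$ of $Y$ onto $\mathcal H_{t-1}\ni Z$. It follows that

$$\|X^t-Z\|_F^2\le\langle Y-Z,X^t-Z\rangle\le e\,(\|X^t\|_*+b). \tag{9}$$

Since $X^{t+1}\in\mathcal H_t$,

$$\|Y-X^{t+1}\|_F^2-\|Y-X^t\|_F^2\ge\|X^{t+1}-X^t\|_F^2\ge\frac{(\langle O^t,X^t\rangle-b)_+^2}{\nu n}.$$

Also $\|Y-X^N\|_F^2\le\|Y-Z\|_F^2\le ne^2$. Summing over $t$ and using Cauchy–Schwarz gives

$$\frac1N\sum_{t<N}\langle O^t,X^t\rangle\le b+n\sqrt{\nu/N}\,e.$$

By (2), the expectation of the left-hand side is at least $\gamma\,\mathbb E\|X_\ell\|_*$. Substitute this bound into (9) and use $\gamma\le1$. ∎

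**Proof of Theorem 4.** A projection onto two halfspaces is found in $\mathcal O(n^2)$ operations by enumerating the active constraints. Constructing $\Gamma$ costs $\widetilde{\mathcal O}(P^2)=\mathcal O(Pn^2)$. This gives the resource counts.

Let $Z_\ell$ have tiles $\tau_\ell A_{i\ell}B_{\ell j}$, so that $AB=\sum_\ell\tau_\ell Z_\ell$. It is a product of two matrices of Frobenius norm $\sqrt b$, so $\|Z_\ell\|_*\le b$. In round $\ell$,

$$Y-Z_\ell=\tau_\ell\,\mathrm{diag}_i(A_{i\ell})\,\big((J\Gamma-\mathbf 1\mathbf 1^T)\otimes I_b\big)\,\mathrm{diag}_j(B_{\ell j}).$$

For an absolute constant $c_1$, a $b\times b$ random sign matrix has norm at most $c_1(2\sqrt b+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound and $b\ge\log_2n$ give

$$\mathbb E\max_i\|A_{i\ell}\|^2=\mathcal O\big((b+\log P)/n\big)=\mathcal O(1/P),$$

and the same holds for $B$. By independence and (4), $\mathbb E\|Y-Z_\ell\|^2=\mathcal O(J/P)$. Lemma 4 with $N\ge\nu PJ$ now yields

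$$\mathbb E\|X_\ell-Z_\ell\|_F^2=\mathcal O\big(\gamma^{-1}b\sqrt{J/P}\big).$$

The signs $\tau_\ell$ are independent and uniform. They are also independent of $B$ and of all the normalized tiles $\tau_\ell A_{i\ell}$, and hence of all the pairs $(X_\ell,Z_\ell)$. The cross terms therefore vanish, so $\mathbb E\|C-AB\|_F^2=\sum_\ell\mathbb E\|X_\ell-Z_\ell\|_F^2$. Since $Pb=n$, this proves (5).

For the consequence, choose $J=\Theta(n^{\kappa/8})$ and let $P$ be the least power of two with $P\ge J^3/\gamma^2$. From $\nu\ge\gamma^2$ and $T\ge n^2$ we get $\gamma^{-2}=\mathcal O(n^{1-\kappa})$. Hence $J^2\le P\le n/\log_2n$ for large $n$, and $\nu PJ\ge1$. The factor in (5) is $\mathcal O(1/J)$, and the total cost is

$$\mathcal O(n^3/J+\nu P^2JT)=\mathcal O(n^3/J+J^7\nu\gamma^{-4}T)=\mathcal O(n^{3-\kappa/8}).\qquad∎$$

### 4.4 Proof of the Main Results in Section 3.4

By the rescaling $f\mapsto(\epsilon^2/L_*)f(L_*\,\cdot/\epsilon)$, we may assume $L_*=\epsilon=1$ and $\Delta\ge105$. For a matrix $M$ with $4\le\|M\|_*\le8$, define

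$$g(X)=\psi(X)-\langle M,X\rangle,\qquad \psi(X)=\sqrt{16+\|X\|_F^2/n}-4.$$

We have $\|\nabla\psi\|_F\le n^{-1/2}$, and the Hessian of $\psi$ has eigenvalues in $[0,1/(4n)]$. Thus $3\le\|\nabla g\|_*\le9$ everywhere, and $g$ satisfies Assumption 1(b) with constant $1/4$. Evaluating $\nabla g$ costs $\mathcal O(n^2)$.

We run the method on $g$, although $g$ is unbounded below. If no query is well aligned with $M$, we can bend $g$ into an admissible function without changing the answers. Related resisting oracles appear in Vavasis (1993) and Chewi et al. (2023).

**Lemma 5.** *Under the hypotheses of Theorem 5, the method run with the oracle $\nabla g$ queries, with probability at least $1/4$, a point $X$ such that*

$$\langle M,X\rangle>\gamma_0\|X\|+\|X\|_F/\sqrt n. \tag{10}$$

*Proof.* **Step 1: a smooth staircase.** Let $q=2\log_2n$, and let $s(X)$ be the Schatten $q$-norm. It is smooth away from $0$, and $\|X\|\le s(X)\le2\|X\|$. The inequality of Ball, Carlen and Lieb (1994) gives

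$$s(X+Y)^2+s(X-Y)^2\le2s(X)^2+2(q-1)s(Y)^2.$$

Together with convexity, it implies $0\le s(X)\nabla^2s(X)[Y,Y]\le(q-1)s(Y)^2$ for $X\ne0$.

Set $\beta=1/(16q)$ and $w=\Lambda^{-1/2}$. Divide $[0,\infty)$ into slots $[jw,(j+1)w)$, and declare some of them *active*. Define $\phi$ by $\phi(0)=0$, with $\phi'(t)=(\beta w/\pi)\sin^2(\pi t/w)$ on active slots and $\phi'=0$ elsewhere. Then $\phi$ is $C^2$, $|\phi''|\le\beta$ and $0\le\phi'(t)\le\beta\min\{t,w\}$. Each active slot raises $\phi$ by at least $\beta w^2/8$.

Let $h=\phi\circ s$. Its gradient is continuous, with $\nabla h(0)=0$ and $\|\nabla h\|_*\le2\beta w\le w\le1$. Away from $0$, its Hessian is $\phi''\nabla s\otimes\nabla s+\phi'\nabla^2s$, so

$$|\nabla^2h(X)[Y,Y']|\le\beta q\,s(Y)s(Y')\le\tfrac14\|Y\|\|Y'\|.$$

Therefore $F=g+h$ satisfies Assumption 1(b) with constant $1/2$, and $\|\nabla F\|_*\le10$.

**Step 2: an admissible function.** Let $\chi(t)=t$ for $t\ge-5$, and let $\chi'(t)=(1+(t+5)/200)_+$ for $t\le-5$. Set $f=\chi\circ F$. Then $f(0)=0$ and $f\ge-105$. The gradient $\nabla f=\chi'(F)\nabla F$ has Lipschitz constant at most $1/2+10^2/200=1$. Thus $f$ satisfies Assumption 1 for every choice of active slots.

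Call a random seed of the method *bad* if no query in its run on $\nabla g$ satisfies (10). Every query $X$ of a bad run has $g(X)\ge-\gamma_0\|X\|-4$. Hence $\chi'(F(X))=1$ at such a query, provided that

$$h(X)\ge\gamma_0\|X\|-1. \tag{11}$$

**Step 3: case (a).** Make the slots active independently with probability $\theta=\Lambda/(4K)$. Fix a bad seed. The values $s(X)$ of its queries visit at most $K$ slots. All of these are inactive with probability at least $(1-\theta)^K\ge e^{-\Lambda/2}$.

Let $\alpha_j$ be the number of active slots among the first $j$ unvisited ones. The sequence $\exp(\theta j/2-\alpha_j)$ is a nonnegative supermartingale, because $e^{\theta/2}(1-\theta+\theta/e)\le1$. By the maximal inequality, $\alpha_j\ge\theta j/2-2$ for all $j$ with probability at least $1-e^{-2}$. This event is independent of the previous one.

Suppose both events occur, and let $X$ be a query. Then $\nabla h(X)=0$. At least $s(X)/w-K$ unvisited slots lie entirely below $s(X)$, so

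$$h(X)\ge\frac{\beta w^2}8\Big(\frac\theta2\Big(\frac{\|X\|}w-K\Big)-2\Big)\ge\frac{\beta w\theta}{16}\|X\|-1=\gamma_0\|X\|-1.$$

Thus (11) holds, and $\nabla f=\nabla g$ at every query. By induction, the method makes the same queries when run on $f$. It fails, because $\|\nabla g\|_*\ge3$. Averaging over the seed and the slots gives

$$\mathbb P(\text{bad})\,e^{-\Lambda/2}(1-e^{-2})\le e^{-\Lambda}.$$

Hence $\mathbb P(\text{bad})\le e^{-1/2}/(1-e^{-2})<3/4$.

**Step 4: case (b).** Make every slot active. Now $w=K^{-1/2}$ and $h(X)\ge(\beta w^2/8)(\|X\|/w-1)$, so (11) holds everywhere. The oracle $G=\chi'(F)\nabla g$ is $K^{-1/2}$-accurate for $f$. For a bad seed, it agrees with $\nabla g$ at every query, and $\|\nabla f\|_*\ge2$ there. The method then fails, so $\mathbb P(\text{bad})\le1/2$. ∎

**Proof of Theorem 5.** Given $M\ne0$, run the method on $\nabla g$ for each rescaled input $2^iM/\|M\|_F$ with $-\log_2n\le i\le2$. One of these inputs has nuclear norm in $[4,8]$. For each nonzero query $X$, take a number $\hat s\in[\|X\|,2\|X\|]$ and form the candidate

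$$O=X\big/\max\{\hat s,\ \|X\|_F/(\gamma_0\sqrt n)\}.$$

Among these candidates and $0$, return one that maximizes $\langle M,O\rangle$.

Every candidate satisfies $\|O\|\le1$ and $\|O\|_F^2\le\gamma_0^2n$. For the correctly scaled input, (10) implies $\langle M,O\rangle\ge\gamma_0/2\ge\gamma_0\|M\|_*/16$. By Lemma 5, the procedure is a $(\gamma_0/64,\gamma_0^2)$-orthogonalizer.

It remains to compute $\hat s$. Draw $z$ uniformly from the unit sphere, let $j$ be a power of two, and set $\tilde s=2\|(X^TX)^jz\|^{1/(2j)}$. This takes $2j$ matrix–vector products, and $\tilde s\le2\|X\|$. Moreover, $\tilde s\ge\|X\|$ unless the component of $z$ along a top right singular vector has magnitude below $4^{-j}$. That event has probability $\mathcal O(\sqrt n\,4^{-j})$, which is $\mathcal O(n^{-9})$ for a suitable $j=\mathcal O(\log n)$.

Define the orthogonalizer with $\hat s=\max\{\tilde s,\|X\|\}$, and implement it with $\tilde s$. The two agree except with probability $\mathcal O(Kn^{-8})$. The implementation costs $T=\mathcal O((W+Kn^2\log n)\log n)=\mathcal O(W\log^2n)$.

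Finally, suppose that $K^2W/\Lambda=\mathcal O(n^{3-\kappa})$. Then

$$\nu\gamma^{-4}T=\mathcal O\big(K^2W\Lambda^{-1}\log^4n\big)=\mathcal O(n^{3-8\kappa/9}),$$

so Theorem 4 gives saving $\kappa/9$. Algorithm 3 remains well defined with the implemented subroutine, since $0\in\mathcal H_t$ always. It makes $\mathcal O(n)$ calls and $K=\mathcal O(n)$, so some call deviates with probability only $\mathcal O(n^{-6})$. The entries of $AB$ lie in $[-1,1]$. Clipping therefore never increases the squared error and bounds it by $4n^2$. The deviations add $\mathcal O(n^{-4})$ to its expectation, which completes the proof. ∎
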